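# Dynamic online convex optimization with long-term constraints on unbounded decision sets via layered virtual queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with adversarial long-term constraints, 1-Lipschitz functions and first-order feedback. The dynamic regret and violation bounds of Ding et al. (2021) require a bounded decision set. We remove this requirement and improve both bounds. Suppose that the Slater condition holds with an unknown margin $\lambda\le1$, at an unknown point within unit distance of the initial decision. Our algorithm has signed cumulative violation at most $9/\lambda-\sqrt T$ at every time $T$. Its regret is $O\big(\frac r\lambda\sqrt{Tr(r+D)}\big)$ against every feasible sequence of radius $r\ge1$ and path length $D$, and it needs none of $T,r,D,\lambda$. For $\lambda\le1/4$, $T\ge81/\lambda^2$ and dimension $T+1$, this rate, capped at $rT$, is optimal up to an absolute constant among algorithms with nonpositive violation. If nothing is known about the location of the Slater point, the bounds hold with larger constants. Without the Slater condition, regret $O(r^2\sqrt T)$ at all radii forces linear violation in high dimension. For that case, given a horizon and a violation budget, we identify up to logarithmic factors the comparators that can still be tracked.

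**Keywords:** Constrained online convex optimization; Dynamic regret; Virtual queues; Slater condition; Unbounded decision sets

## 1. Introduction

In online convex optimization (OCO), a learner repeatedly selects a decision $a_t$ from a convex set $\mathcal A$ and then pays a convex loss $l_t(a_t)$. When the environment drifts, its total loss is compared with that of a moving sequence $u_1,\dots,u_T$. The difference is the dynamic regret, and it is usually bounded in terms of the path length $D$ of that sequence [2,3].

Resource allocation problems also have constraints $h_t(a)\le0$. These are revealed only after the decision is made, so the learner is asked to satisfy them in the long run: $\sum_th_t(a_t)\le0$. For this problem Ding et al. [1] analyzed a virtual-queue algorithm with a parameter $\delta\in(0,1)$. They proved regret $O(T^\delta(1+D)+T^{1-\delta})$. Their violation bound is $O(\max\{T^\delta,T^{1-\delta}\})$ under the Slater condition and $O(T^{1-\delta/2})$ without it.

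These bounds assume that $\mathcal A$ has finite diameter and that the functions are bounded. They grow with the diameter even when all good decisions lie close to the starting point, and they are void for $\mathcal A=\mathbb R^d$. In unconstrained OCO the diameter can be replaced by the radius $r$ of the comparator at a logarithmic cost [15,16]. We show that long-term constraints change this picture. Under the Slater condition the optimal dependence on $r$ is quadratic. Without it, no algorithm can serve all radii with such a bound and keep the violation sublinear.

### 1.1. Motivating examples

*Classification with a norm budget.* The numerical example of [1] is logistic regression over $\mathbb R^d$ with a time-varying $\ell_1$ budget. The decision set is unbounded, and the size of future budgets is unknown.

*Investment with a running allowance.* An operator chooses how much capacity to buy, and net spending must be covered over time by a small allowance. Buying nothing is strictly feasible. The profitable scale of operation is unknown and may be much larger than the allowance.

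### 1.2. Contributions

All functions are convex and 1-Lipschitz, and the initial decision is the origin. Write
$$B(T,r,D)=\sqrt{Tr(r+D)}.$$

1. **With the Slater condition.** Suppose that some point of the unit ball has margin $\lambda\le1$. Algorithm 1 has regret $O(rB/\lambda)$ against all feasible sequences at once, with no logarithmic factor. Its signed violation is at most $9/\lambda-\sqrt T$ (Theorems 1 and 2). The long-term constraint therefore holds exactly for all $T\ge81/\lambda^2$. For a bounded set and a fixed margin, this improves the regret of [1] to $O(\sqrt{T(1+D)})$ without tuning, and its violation from at least $\sqrt T$ to a constant. A second schedule needs no information about the Slater point, at the cost of larger constants.

2. **Without the Slater condition.** Given $T$ and a budget $W$, Algorithm 2 has regret $O(B+r\sqrt T\ln r)$ against every feasible sequence for which $B+r\sqrt T\ln r\le W/192$. If such a sequence exists, the sum of the positive parts of the violations is $O(W\log T)$ (Theorem 3).

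3. **Lower bounds.** In dimension $T+1$ and for $0\le\lambda\le1/4$, violation at most $B/16$ forces regret $\Omega(r\min\{T,B/\lambda\})$, even with full information (Theorem 4). So the first result is optimal up to constants, and the second covers the largest possible class of comparators up to logarithmic factors.

Section 2 reviews earlier work. Section 3 states the problem and the algorithm, and Section 4 contains the analysis. Section 5 gives an application and Section 6 concludes.

## 2. Related work

With adversarial constraints, sublinear regret and violation are impossible against comparators that are feasible only on average over the whole horizon [4]. We follow the usual practice of requiring the comparator to be feasible in each round. Mahdavi et al. [5] treated fixed long-term constraints and obtained zero violation by tightening them. Neely and Yu [6] used virtual queues for time-varying constraints under the Slater condition. Dynamic benchmarks were considered in [1,7,8].

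More recent work concentrates on removing the Slater condition. Sinha and Vaze [9] obtained $O(\sqrt T)$ static regret and $O(\sqrt T\log T)$ clipped violation $\sum_t[h_t(a_t)]_+$. Stochastic and noisy constraints are treated in [10,11], and smaller violation in dimension two is obtained in [12]. The strongest dynamic results known to us are those of Supantha and Sinha [13] and Abdullah et al. [14], shown in Table 1. Both papers work with bounded sets. It is remarked in [13] that this assumption can be relaxed, but the violation bounds there grow with the horizon and with a path length. We know of no earlier result that keeps the violation bounded on an unbounded set while competing with comparators of every radius and path length.

**Table 1.** Orders of regret and violation. The diameter and the margin are treated as constants in the rows for bounded sets. $D^*$ is the path length of the per-round minimizers, and $D_0$ is the smallest path length of a feasible sequence.

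| Ref. | Decision set | Slater | Regret | Violation |
|---|---|---|---|---|
| [1,8] | bounded | yes | $T^\delta(1+D)+T^{1-\delta}$ | $\max\{T^\delta,T^{1-\delta}\}$, signed |
| [1,8] | bounded | no | $T^\delta(1+D)+T^{1-\delta}$ | $T^{1-\delta/2}$, signed |
| [13], projecting onto feasible sets | bounded | no | $\sqrt{T(1+D)}$ | $\sqrt{T(1+D^*)}$, clipped |
| [13,14], first-order, $D$ unknown | bounded | no | $(1+D)\sqrt T$ | $T^{3/4}+\sqrt{T(1+D_0)}$, clipped |
| [16] | unbounded | – | $B$, up to logarithms | no constraints |
| Theorems 1, 2 | unbounded | yes, in the unit ball | $rB/\lambda$ | at most $9/\lambda-\sqrt T$, signed |
| Theorem 3 | unbounded | no | $B+r\sqrt T\ln r$, if at most $W/192$ | $W\log T$, clipped |

Several of our ingredients are known. Grids of step sizes and radii are used in [3,17]. The weight update is the multi-scale method of Bubeck et al. [18], with correction terms in the spirit of [19]. Falling back on a safe action when a budget runs low appears in conservative bandits [20] and replenishable knapsacks [21]. We search for a Slater point by the classical relaxation method [22]. Algorithm 2 is a doubling form of the exponential penalty of [9]. Our lower bounds reveal a fresh coordinate in each round, which is a standard device.

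What we add is a two-layer queue structure that makes these ingredients compatible on an unbounded set, together with the matching trade-off between radius, margin and violation.

## 3. Problem statement and new algorithm

### 3.1. Long-term constraints on an unbounded set

In round $t$ the learner selects $a_t\in\mathcal A$. The environment, which may see $a_t$, selects a loss $l_t$ and constraints $h_{t,1},\dots,h_{t,m}$. Put $h_t=\max_kh_{t,k}$. The learner observes the value $h_t(a_t)$, a subgradient $g_t$ of $l_t$ at $a_t$, and a subgradient $J_t$ at $a_t$ of a constraint attaining the maximum.

A sequence $u=(u_t)$ in $\mathcal A$ is *feasible* if $h_t(u_t)\le0$ for all $t$. The per-round constrained minimizers used in [1] are one example. We say that $u$ has *radius* $r\ge1$ if $\|u_t\|\le r$ for all $t\le T$. It has *path length* $D$ if $\sum_{t=2}^T\|u_t-u_{t-1}\|\le D$. Define
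$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(l_t(a_t)-l_t(u_t)\big),\qquad \mathrm{Vio}_T=\sum_{t=1}^Th_t(a_t).$$
An upper bound on $\mathrm{Vio}_T$ also bounds $\sum_th_{t,k}(a_t)$ for every $k$.

### 3.2. An algorithm based on layered virtual queues

**Assumption 1** (Basic assumption). The set $\mathcal A\subseteq\mathbb R^d$ is closed and convex and contains $0$. The functions $l_t$ and $h_{t,k}$ are convex and 1-Lipschitz on $\mathcal A$, and $\|g_t\|,\|J_t\|\le1$.

**Assumption 2** (Slater condition). There are $z\in\mathcal A$ and $\lambda\in(0,1]$, both unknown to the learner, such that $h_t(z)\le-\lambda$ for all $t$.

Any known Lipschitz constant can be scaled to one. Write $\mathcal A(\varrho)=\{a\in\mathcal A:\|a\|\le\varrho\}$, and let $\Pi_\varrho$ be the Euclidean projection onto this set.

**Stages.** The algorithm proceeds through stages $s=1,2,\dots$. In stage $s$ it looks for a point of $\mathcal A(R_s)$ with margin $2\beta_s$, where $\beta_s=2^{-s}$. There are two schedules.

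- *Schedule I* has $R_s=1$ and is used when $\|z\|\le1$. Any known bound on $\|z\|$, such as the diameter in [1], can be taken as the unit of length.
- *Schedule II* has $R_s=2^s$ and needs no information about $z$.

Let $s_*$ be the first $s$ with $R_s\ge\|z\|$ and $2\beta_s\le\lambda$. Put $R_*=R_{s_*}$, $\beta_*=\beta_{s_*}$ and $\Lambda=\max\{\|z\|,2/\lambda\}$. Then
$$\text{Schedule I: } R_*=1,\ \ \beta_*>\lambda/4;\qquad \text{Schedule II: } R_*=1/\beta_*<2\Lambda.\tag{1}$$

**Pools.** Let $R\ge1$, $\bar r>0$ and $n\in\mathbb N$. The pool $\mathcal P(R,\bar r,n)$ has one member $i=(j,q)$ for each pair of integers $j,q\ge0$ such that
$$r_i:=2^jR\le\bar r,\qquad q\le\lceil\log_2\sqrt{2n}\rceil .$$
Member $i$ keeps a point $x_i\in\mathcal A(r_i)$, initially $0$, and has a gradient bound $G_i$ that depends only on $j$. When it is given a vector $w$ with $\|w\|\le G_i$, it performs
$$x_i\leftarrow\Pi_{r_i}\Big(x_i-\frac{2^qr_i}{G_i\sqrt n}\,w\Big).\tag{2}$$
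The pool also keeps a probability vector $p$, initially proportional to $4^{-j}2^{-q}$. Given scores $\ell_i$, it performs
$$p_i\leftarrow p_i\exp\big(-\kappa(\ell_i-\nu)/r_i\big),\qquad \kappa=\frac1{4\sqrt n},\tag{3}$$
where $\nu$ is the unique real number for which the new weights sum to one.

An *epoch* is a maximal run of rounds in which both the stage $s$ and $n=2^{\lfloor\log_2t\rfloor}$ are constant. It has at most $n$ rounds.

---

**Algorithm 1: Layered virtual queues**

Start with $s=1$, $y=0$, $E=0$ and master queue $Q=0$. In round $t$, write $R=R_s$ and $\beta=\beta_s$, and do the following.

1. If an epoch begins, create a new pool $\mathcal P(R,\beta\sqrt n,n)$. Give member $i$ a queue $Y_i=0$, a price $M_i=2r_i/\beta$, the bound $G_i=2M_i$ and a rent $c_i=\kappa r_i^2/\beta$.
2. Member $i$ proposes $b_i=x_i$ if $Y_i<\beta$, and $b_i=y$ otherwise.
3. If the pool is nonempty and $Q\le-2\sqrt t$, the round is *active* and $a_t=\sum_ip_ib_i$. Otherwise the round is *passive* and $a_t=y$.
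4. After the feedback, form
$$\hat h_t(a)=h_t(a_t)+\langle J_t,a-a_t\rangle,\qquad e_t=[\hat h_t(y)+\beta]_+,\qquad \varphi_t(a)=\max\{\hat h_t(a)-e_t,-\beta\},$$
and set $Q\leftarrow Q+\varphi_t(a_t)$.
5. If the round is active, then for each member set $Y_i\leftarrow[Y_i+\varphi_t(b_i)]_+$ and apply (2) with $w=g_t+M_i\mathbf 1\{\varphi_t(x_i)>0\}J_t$. Apply (3) with $\ell_i=\langle g_t,b_i\rangle+c_i$.
6. Let $v_t=[\hat h_t(y)+2\beta]_+$. Set $y\leftarrow\Pi_R(y-v_tJ_t)$ and $E\leftarrow E+v_t^2$. If $E>R^2$, set $s\leftarrow s+1$, $y\leftarrow0$ and $E\leftarrow0$.

---

**Remark 1.** The two layers have different tasks. A passive round can cost order $r$ against a comparator of radius $r$. It would be too expensive to use such rounds to repay the violations of a member with a small radius and a large step size. Each member therefore repays its own violations through $Y_i$. The master queue covers the debts left behind when the weights change, and the quadratic rent pays for the resulting passive rounds.

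**Remark 2.** Round $t$ uses one loss subgradient, one constraint subgradient, $O(\log^2(2t))$ projections onto sets $\mathcal A(\varrho)$, and one scalar equation for $\nu$. The algorithm never projects onto a set defined by the constraints.

## 4. Analysis of the algorithms

Assumption 1 holds throughout this section. Let $y_t$ be the value of $y$ at the start of round $t$, and let $Q_t$ be the master queue at its end. The function $\varphi_t$ is convex and 1-Lipschitz. Since $\hat h_t\le h_t$ on $\mathcal A$, its definition gives
$$\varphi_t(y_t)=-\beta,\qquad h_t(a_t)\le\varphi_t(a_t)+e_t,\qquad h_t(a)\le0\ \Rightarrow\ \varphi_t(a)\le0.\tag{4}$$
Since $\|y_t\|\le R\le r_i$, we also have
$$\varphi_t(a)\le2r_i-\beta\quad\text{for all }a\in\mathcal A(r_i).\tag{5}$$

The first lemma bounds the cost of not knowing the Slater point.

**Lemma 1** (Search for the Slater point). *Under Assumption 2, the stage never exceeds $s_*$, and $\sum_te_t\le2R_*^2/\beta_*$.*

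**Proof.** Consider stage $s_*$, in which $z\in\mathcal A(R)$ and $2\beta\le\lambda$. If $v_t>0$, then
$$\langle J_t,y_t-z\rangle=\hat h_t(y_t)-\hat h_t(z)\ge\hat h_t(y_t)+\lambda\ge v_t.$$
So the update in step 6 decreases $\|y-z\|^2$ by at least $2v_t^2-v_t^2=v_t^2$. Hence $E\le\|z\|^2\le R^2$ throughout this stage, and the stage never ends.

In any stage, $e_t=[v_t-\beta]_+\le v_t^2/(4\beta)$. The rounds of stage $s$, other than the one that ends it, therefore contribute at most $R_s^2/(4\beta_s)$. The round that ends it contributes at most $\|y_t-z\|+\beta\le3R_*$. Using $s_*\le2^{s_*-1}=1/(2\beta_*)$, we get
$$\sum_te_t\le\frac{R_*^2}{2\beta_*}+3R_*s_*\le\frac{2R_*^2}{\beta_*}.\qquad\square$$

Next we consider a single nonempty pool. Index its updates by $\tau=1,2,\dots$. Let $p_\tau$ be the weights before update $\tau$, and let $\rho_\tau=\sum_ip_{\tau,i}r_i$ be the mean radius. Define
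$$\Phi_\tau(i)=\frac{\rho_\tau+r_i\ln(1/p_{\tau,i})}{\kappa}\ \ge0 .$$
Part (a) below is the standard multi-scale bound [18,19]. Part (b) controls the movement of the weights at the scale of the queues.

**Lemma 2** (Weights). *Suppose that $|\ell_{\tau,i}|\le2r_i$ for all $\tau$ and $i$.*

*(a) For every member $i$ and every initial segment of updates,*
$$\sum_\tau\big(\langle p_\tau,\ell_\tau\rangle-\ell_{\tau,i}\big)\le\Phi_1(i)+4\kappa\sum_\tau\rho_\tau .$$

*(b) For every $\tau$, we have $\sum_ir_i|p_{\tau+1,i}-p_{\tau,i}|\le12\kappa\rho_\tau$.*

**Proof.** Drop the index $\tau$ and mark updated quantities with primes. Put
$$\tilde p_i=p_ie^{-\kappa\ell_i/r_i}=p_i'e^{-\kappa\nu/r_i}.$$
Note that $|\kappa\ell_i/r_i|\le2\kappa\le1/2$.

(a) We use $e^{-x}\ge1-x$ for all $x$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. These give
$$\rho'-\kappa\nu\ \le\ \sum_ir_i\tilde p_i\ \le\ \rho-\kappa\langle p,\ell\rangle+4\kappa^2\rho .$$
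Therefore
$$\Phi'(i)-\Phi(i)=\frac{\rho'-\rho}\kappa+\ell_i-\nu\le\ell_i-\langle p,\ell\rangle+4\kappa\rho .$$
Sum over the updates and use $\Phi\ge0$.

(b) We have $|\tilde p_i-p_i|\le(e^{2\kappa}-1)p_i\le3\kappa p_i$. Put $Z=\sum_i\tilde p_i$. Then
$$\sum_ir_i|\tilde p_i-p_i|\le3\kappa\rho,\qquad |1-Z|\le3\kappa,\qquad \frac1Z\sum_ir_i\tilde p_i\le e^{4\kappa}\rho\le3\rho .$$
Next, $|p_i'-\tilde p_i|=\tilde p_if_i$ with $f_i=|e^{\kappa\nu/r_i}-1|$. All the differences $p_i'-\tilde p_i$ have the same sign, so $\sum_i\tilde p_if_i=|1-Z|$. Moreover, $f_i$ is a nonincreasing function of $r_i$. Chebyshev's association inequality for the distribution $\tilde p/Z$ gives
$$\sum_ir_i|p_i'-\tilde p_i|\le\Big(\frac1Z\sum_ir_i\tilde p_i\Big)\sum_i\tilde p_if_i\le9\kappa\rho .$$
The triangle inequality completes the proof. $\square$

**Lemma 3** (A suitable member). *Let $R\le r\le\bar r/2$. Suppose that the pool is updated at most $n$ times, and that member $i$ is given the vectors $w_{\tau,i}$. Let $(u_\tau)$ be a sequence in $\mathcal A(r)$ of path length $D$, and put $B=B(n,r,D)$. Then some member $i$ satisfies $r\le r_i<2r$ and*
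$$\sum_\tau\langle w_{\tau,i},x_{\tau,i}-u_\tau\rangle\le6G_iB,\qquad \Phi_1(i)\le40B+16r\sqrt n\ln r .$$

**Proof.** We may assume that $D\le2r(n-1)$. Choose $j$ with $r\le r_i<2r$. Choose $q$ with $\omega_i\le2^q<2\omega_i$, where $\omega_i=\sqrt{1+D/r_i}\le\sqrt{2n}$. This member belongs to the pool.

Let $\eta$ be its step size. As in [2], nonexpansiveness of the projection gives
$$\langle w_{\tau,i},x_{\tau,i}-u_\tau\rangle\le\frac{\|x_{\tau,i}-u_\tau\|^2-\|x_{\tau+1,i}-u_\tau\|^2}{2\eta}+\frac{\eta G_i^2}2 .$$
Replacing $u_\tau$ by $u_{\tau+1}$ changes a squared distance by at most $4r_i\|u_{\tau+1}-u_\tau\|$. The sum over $\tau$ is therefore at most
$$\frac{2r_i(r_i+D)}\eta+\frac{\eta G_i^2n}2\le3G_ir_i\omega_i\sqrt n\le6G_iB .$$

For the second claim put $\omega=\sqrt{1+D/r}$, so that $B=r\omega\sqrt n$. The initial weights satisfy $\rho_1\le2R\le2r$ and
$$\ln\frac1{p_{1,i}}\le\ln\frac83+2\ln(2r)+\ln(2\omega)\le4\omega+2\ln r .$$
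Hence $\Phi_1(i)\le4\sqrt n\,\big(2r+2r(4\omega+2\ln r)\big)\le40B+16r\sqrt n\ln r$. $\square$

The remaining two lemmas concern Algorithm 1. There the updates of a pool are the active rounds of its epoch. Lemma 2 applies because $\|b_i\|\le r_i$ and $0\le c_i\le r_i/4$. Also $2r_i\le2\beta\sqrt n\le\sqrt n$ for every member.

**Lemma 4** (Member queues). *Each member always has $Y_i\le2r_i$. For every feasible sequence $u$ and every initial segment of the active rounds of an epoch,*
$$\sum_\tau\langle g_\tau,b_{\tau,i}-u_\tau\rangle\le\sum_\tau\langle w_{\tau,i},x_{\tau,i}-u_\tau\rangle .$$

**Proof.** If $Y_i<\beta$, the updated queue is at most $2r_i$ by (5). If $Y_i\ge\beta$, the member proposes $y$, and its queue decreases by exactly $\beta$ by (4). This proves the first claim.

Let $N_i$ be the number of rounds of the second kind. The queue starts at zero and stays nonnegative, so $\beta N_i\le\sum_\tau[\varphi_\tau(x_{\tau,i})]_+$. In each such round, $\langle g_\tau,b_{\tau,i}-x_{\tau,i}\rangle\le2r_i=M_i\beta$. Thus
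$$\sum_\tau\langle g_\tau,b_{\tau,i}-u_\tau\rangle\le\sum_\tau\Big(\langle g_\tau,x_{\tau,i}-u_\tau\rangle+M_i[\varphi_\tau(x_{\tau,i})]_+\Big).$$
If $\varphi_\tau(x_{\tau,i})>0$, then $\varphi_\tau(x_{\tau,i})\le\hat h_\tau(x_{\tau,i})\le\langle J_\tau,x_{\tau,i}-u_\tau\rangle$, because $\hat h_\tau(u_\tau)\le0$. The claim now follows from the definition of $w_{\tau,i}$. $\square$

**Lemma 5** (Master queue). *For every $t$ we have $Q_t\le0$, and $Q_t\le-\sqrt t$ if round $t$ is active. In any initial segment of an epoch with a nonempty pool, the number $N$ of passive rounds satisfies*
$$\beta N\le5\sqrt n+24\kappa\sum_\tau\rho_\tau ,$$
*where the sum is over the active rounds of the segment.*

**Proof.** A passive round decreases $Q$ by $\beta$. An active round starts with $Q\le-2\sqrt t$ and, by (5), adds at most $\sqrt n\le\sqrt t$. This proves the first two claims.

Consider the first $L$ active rounds of the epoch. Convexity of $\varphi_\tau$, the update of $Y_i$ and summation by parts give
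$$\begin{aligned}
\sum_{\tau\le L}\varphi_\tau(a_\tau)&\le\sum_{\tau\le L}\sum_ip_{\tau,i}(Y_{\tau+1,i}-Y_{\tau,i})\\
&=\sum_ip_{L+1,i}Y_{L+1,i}+\sum_{\tau\le L}\sum_i(p_{\tau,i}-p_{\tau+1,i})Y_{\tau+1,i}\\
&\le\sqrt n+24\kappa\sum_{\tau\le L}\rho_\tau .
\end{aligned}$$
The last step uses $0\le Y_i\le2r_i\le\sqrt n$ and Lemma 2(b).

Suppose that $N\ge1$, and let $t<2n$ be the last passive round of the segment. The pool is nonempty, so $Q_{t-1}>-2\sqrt t>-3\sqrt n$. The epoch began with $Q\le0$. Therefore
$$-3\sqrt n<Q_{t-1}\le-\beta(N-1)+\sqrt n+24\kappa\sum_\tau\rho_\tau .$$
Rearranging and using $\beta\le\sqrt n$ gives the result. $\square$

### 4.1. Performance under the Slater condition

**Theorem 1** (Regret). *Let Assumptions 1 and 2 hold, with $\|z\|\le1$ if Schedule I is used. For every $T$, every $r\ge R_*$ and every feasible sequence $u$ of radius $r$ and path length $D$, Algorithm 1 satisfies*
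$$\mathrm{Reg}_T(u)\le\frac{900\,r}{\beta_*}\sqrt{Tr(r+D)} .$$
*With Schedule I this is at most $3600\,rB(T,r,D)/\lambda$ for all $r\ge1$. With Schedule II it is at most $1800\,\Lambda rB(T,r,D)$ for all $r\ge2\Lambda$.*

**Proof.** Fix an epoch, truncated at time $T$, with parameters $(R,\beta,n)$. By Lemma 1, $R\le R_*\le r$. Put $B=B(n,r,D)$, so that $B\ge r\sqrt n$. We show that, summing over this epoch,
$$\sum_t\langle g_t,a_t-u_t\rangle\le250\,rB/\beta.\tag{6}$$

*Case 1: $r>\beta\sqrt n/2$.* Every decision in the epoch has norm at most $\max\{R,\beta\sqrt n\}\le2r$. The left side of (6) is at most $3rn\le6r^2\sqrt n/\beta\le6rB/\beta$.

*Case 2: $r\le\beta\sqrt n/2$.* The pool is nonempty. Restricting $u$ to the active rounds does not increase its path length. Let $i$ be the member that Lemma 3 provides for this restriction. We split the left side of (6) into three parts.

First, each passive round contributes at most $R+r\le2r$. By Lemma 5, the passive rounds contribute at most
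$$\frac{10rB}\beta+\frac{48r\kappa}\beta\sum_\tau\rho_\tau.\tag{7}$$

Second, Lemmas 4 and 3 give
$$\sum_\tau\langle g_\tau,b_{\tau,i}-u_\tau\rangle\le12M_iB\le\frac{48rB}\beta.\tag{8}$$

Third, in an active round $\langle g_\tau,a_\tau\rangle=\langle p_\tau,\ell_\tau\rangle-\langle p_\tau,c\rangle$. By Jensen's inequality, $\langle p_\tau,c\rangle\ge\kappa\rho_\tau^2/\beta$. So Lemma 2(a) gives
$$\sum_\tau\langle g_\tau,a_\tau-b_{\tau,i}\rangle\le\Phi_1(i)+nc_i+4\kappa\sum_\tau\rho_\tau-\frac\kappa\beta\sum_\tau\rho_\tau^2.\tag{9}$$
Here $nc_i\le r^2\sqrt n/\beta\le rB/\beta$. Since $\ln r\le r-1$ and $\beta\le1/2$, Lemma 3 gives $\Phi_1(i)\le40rB\le20rB/\beta$.

The terms of (7) and (9) that involve $\rho_\tau$ add up to at most
$$\frac\kappa\beta\sum_\tau(52r\rho_\tau-\rho_\tau^2)\le\frac{676\,r^2\kappa n}\beta\le\frac{169\,rB}\beta .$$
Since $10+48+1+20+169\le250$, this proves (6).

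From one epoch to the next, $\sqrt n/\beta$ grows by a factor of at least $\sqrt2$. In the last epoch it is at most $\sqrt T/\beta_*$. Sum (6) over the epochs, using $250/(1-2^{-1/2})<900$ and $l_t(a_t)-l_t(u_t)\le\langle g_t,a_t-u_t\rangle$. This gives the main bound, and the two special cases follow from (1). $\square$

**Theorem 2** (Constraint violation). *Under the assumptions of Theorem 1, for every $T$,*
$$\mathrm{Vio}_T\le\frac{9R_*^2}{4\beta_*}-\sqrt T .$$
*This is at most $9/\lambda-\sqrt T$ with Schedule I, and at most $18\Lambda^3-\sqrt T$ with Schedule II.*

**Proof.** Let $t\le T$ be the last active round, and set $t=0$ if there is none. By Lemma 5, $Q_t\le-\sqrt t$. By Lemma 1, each later round decreases $Q$ by at least $\beta_*$. Using $\sqrt x\le\beta_*x+1/(4\beta_*)$, we obtain
$$Q_T\le-\sqrt t-\beta_*(T-t)\le-\sqrt t-\sqrt{T-t}+\frac1{4\beta_*}\le-\sqrt T+\frac1{4\beta_*}.$$
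By (4), $\mathrm{Vio}_T\le Q_T+\sum_te_t$. Lemma 1 and (1) complete the proof. $\square$

### 4.2. Performance when the Slater condition is absent

Without a margin, past violations cannot in general be repaid. The learner is therefore given a horizon $T$ and a budget $W\ge\sqrt T$.

---

**Algorithm 2: Doubling the price**

Run phases with prices $M=1,2,4,\dots$. Each phase starts a new pool $\mathcal P(1,W/\sqrt T,T)$ with all $G_i=1$. In each round of the phase:

1. Play $a_t=\sum_ip_ix_i$ and form $w_t=\big(g_t+M\mathbf 1\{h_t(a_t)>0\}J_t\big)/(2M)$.
2. Apply (3) with $\ell_i=\langle w_t,x_i\rangle+4\kappa r_i$. Then apply (2) with $w=w_t$ to every member.
3. End the phase if the sum of $[h_t(a_t)]_+$ over its rounds has reached $W$.

---

For a feasible sequence of radius $r$ and path length $D$, put $\widetilde B=B(T,r,D)+r\sqrt T\ln r$. Call the sequence *affordable* if $192\widetilde B\le W$.

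**Theorem 3.** *Under Assumption 1, Algorithm 2 satisfies $\mathrm{Reg}_T(u)\le96\widetilde B$ for every affordable sequence $u$. If an affordable sequence exists, then*
$$\sum_{t=1}^T[h_t(a_t)]_+\le3W\big(4+\tfrac12\log_2T\big).$$

**Proof.** Let $u$ be affordable. Then $2r\le\bar r:=W/\sqrt T$. Also $\|w_t\|\le1$ and $|\ell_i|\le2r_i$, so Lemmas 2 and 3 apply in every phase.

Take the member $i$ of Lemma 3. The weighted average of the corrections $4\kappa r_i$ cancels the last term of Lemma 2(a). Hence, summing over a phase,
$$\sum_t\langle w_t,a_t-u_t\rangle\le\Phi_1(i)+4\kappa r_iT+6B(T,r,D)\le48\widetilde B .$$
By convexity and the feasibility of $u$, it follows that
$$\sum_t\big(l_t(a_t)-l_t(u_t)\big)+M\sum_t[h_t(a_t)]_+\le2M\sum_t\langle w_t,a_t-u_t\rangle\le96M\widetilde B .$$

Every phase thus has regret at most $96M\widetilde B$. A completed phase has regret at most
$$96M\widetilde B-MW\le-MW/2\le-96M\widetilde B.\tag{10}$$
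The last price exceeds the sum of all earlier prices by exactly one. Summing over the phases gives $\mathrm{Reg}_T(u)\le96\widetilde B$.

Since $\|a_t-u_t\|\le2\bar r$, the regret of a phase is at least $-2W\sqrt T$. By (10), every completed phase has $M\le4\sqrt T$. So there are at most $4+\frac12\log_2T$ phases. Finally, $h_t(a_t)\le\|a_t-u_t\|\le2W$, so each phase contributes at most $3W$ to the violation. $\square$

### 4.3. Performance characterisation

The following lower bounds allow the learner to know all parameters and to see the whole functions after each round. The learner may be randomized, provided that its decisions are integrable.

**Theorem 4** (Lower bounds).

*(a) Let $r\ge1$, $0\le D\le r(T-1)$, $0\le\lambda\le1/4$ and $B=B(T,r,D)$. Let $\mathcal A\subseteq\mathbb R^{T+1}$ be a closed convex set containing the ball of radius $r$ about the origin. There is a random instance, drawn before play, that satisfies Assumption 1 with $m=1$ and $h_t(0)=-\lambda$. It has a feasible sequence $u$ of per-round minimizers, of radius $r$ and path length $D$, such that for every learner*
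$$\mathbb E\,\mathrm{Vio}_T\le\frac B{16}\quad\Longrightarrow\quad\mathbb E\,\mathrm{Reg}_T(u)\ge\frac r8\min\Big\{T,\frac B{8\lambda}\Big\}.$$
*For $\lambda=0$ the minimum is read as $T$.*

*(b) Let $0<\lambda\le1/2$ and $n=\lfloor1/(4\lambda^2)\rfloor$. There is a random instance on $\mathbb R^n$ that satisfies Assumptions 1 and 2 with $\|z\|\le1$, on which every learner has $\mathbb E\,\mathrm{Vio}_n\ge1/(8\lambda)$.*

**Proof.** (a) Write $a=(x,\xi)\in\mathbb R\times\mathbb R^T$. Put $\varrho=r/2$ and $\theta=B/(8T)$. Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs, and set
$$l_t(a)=[\varrho-x]_+,\qquad h_t(a)=\frac{\theta+\lambda}{\varrho}\,x-\lambda-\frac{\varepsilon_t\xi_t}2 .$$
Since $B\le rT$, we have $\theta/\varrho\le1/4$. Also $\lambda/\varrho\le1/2$. Hence both functions are 1-Lipschitz.

Divide the rounds into $N=\lfloor1+D/r\rfloor$ consecutive blocks, each of length at most $\lceil T/N\rceil\le4T/(1+D/r)$. On a block $I$, let $u_t=(\varrho,\xi^I)$, where $\xi^I_\tau=2\theta\varepsilon_\tau$ for $\tau\in I$ and $\xi^I_\tau=0$ otherwise. Then
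$$\|\xi^I\|\le2\theta\sqrt{4T/(1+D/r)}=r/2 .$$
So $u$ has radius $r$, and its path length is at most $(N-1)r\le D$. Moreover $h_t(u_t)=0$ and $l_t(u_t)=0$, so $u_t$ is a feasible minimizer of $l_t$.

The decision $a_t$ is independent of $\varepsilon_t$. Writing $x_t$ for its first coordinate, we get
$$\mathbb E\,h_t(a_t)=\theta-\frac{\theta+\lambda}\varrho\,\mathbb E(\varrho-x_t)\ge\theta-\frac{\theta+\lambda}\varrho\,\mathbb E\,l_t(a_t).$$
Summing over $t$ gives
$$\mathbb E\,\mathrm{Vio}_T+\frac{\theta+\lambda}\varrho\,\mathbb E\,\mathrm{Reg}_T(u)\ge\theta T .$$
If $\mathbb E\,\mathrm{Vio}_T\le B/16=\theta T/2$, then
$$\mathbb E\,\mathrm{Reg}_T(u)\ge\frac{\varrho\,\theta T}{2(\theta+\lambda)}\ge\frac\varrho4\min\Big\{T,\frac{\theta T}\lambda\Big\},$$
which is the claimed bound.

(b) For $t\le n$, take $l_t=0$ and $h_t(\xi)=\lambda-\varepsilon_t\xi_t$. The point $z=2\lambda(\varepsilon_1,\dots,\varepsilon_n)$ has norm at most one and margin $\lambda$. Every learner has $\mathbb E\,h_t(a_t)=\lambda$, and $n\lambda\ge1/(8\lambda)$. $\square$

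**Corollary 1** (Minimax rate). *Let $0<\lambda\le1/4$, $T\ge81/\lambda^2$, $r\ge1$, $0\le D\le r(T-1)$ and $\mathcal A=\mathbb R^{T+1}$. Consider the instances satisfying Assumptions 1 and 2 with $\|z\|\le1$, and the algorithms that guarantee $\mathrm{Vio}_T\le0$ on them. The best worst-case regret against feasible sequences of radius $r$ and path length $D$ is*
$$\Theta\Big(\min\Big\{rT,\ \frac r\lambda\sqrt{Tr(r+D)}\Big\}\Big),$$
*with absolute constants. Algorithm 1 with Schedule I attains this rate for all such parameters without being given them.*

**Proof.** The lower bound is Theorem 4(a). Theorem 2 gives $\mathrm{Vio}_T\le0$, and Theorem 1 gives the second term of the minimum. For the first term, apply Theorem 1 to the constant sequence $z$ and use $\|z-u_t\|\le2r$. This gives $\mathrm{Reg}_T(u)\le3600\sqrt T/\lambda+2rT\le402\,rT$. $\square$

**Corollary 2** (The margin is necessary). *Let $C>0$, $T\ge256C^2$ and $\mathcal A=\mathbb R^{T+1}$. Consider the instances satisfying Assumption 1 for which the origin is feasible in every round. Suppose that on all of them an algorithm has regret at most $Cr^2\sqrt T$ against every constant feasible sequence of every radius $r\ge1$. Then its expected violation exceeds $T/(256C)$ on one of them.*

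**Proof.** Apply Theorem 4(a) with $\lambda=D=0$ and $r=\sqrt T/(16C)$. The regret is at most $rT/16<rT/8$. Hence the expected violation exceeds $B/16=T/(256C)$. $\square$

**Remark 3.** In the setting of [1], take the diameter as the unit of length, so that $r=1$ and Schedule I applies. For a fixed margin, Theorem 1 gives regret $O(\sqrt{T(1+D)})$. This is at least as good as the bound of [1] for every $\delta$, because $2\sqrt{T(1+D)}\le T^\delta(1+D)+T^{1-\delta}$. Theorem 2 replaces polynomial violation by a constant.

Our regret bound contains the factor $1/\lambda$, whereas the regret bound of [1] does not. By Theorem 4(a), this factor is unavoidable in high dimension once the violation is below $B/16$. By Theorem 4(b), the peak violation $O(1/\lambda)$ and the waiting time $O(1/\lambda^2)$ in Theorem 2 are also of optimal order there.

**Remark 4.** For $\lambda=0$, Theorem 4(a) says that any regret below $rT/8$ costs violation above $B/16$. Theorem 3 attains regret $O(\widetilde B)$ with violation $O(\widetilde B\log T)$ when $W=192\widetilde B$. So, without a margin and up to logarithmic factors, a violation budget $W$ allows the learner to track exactly the classes of comparators with $B\lesssim W$.

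## 5. An application

We report no simulations. Instead we apply the theorems to the example of [1], in which $\mathcal A=\mathbb R^d$, the loss is logistic, and the constraint is $\|a\|_1\le\gamma_t$.

Suppose that the feature vectors have norm at most one and that $0<\gamma_{\min}\le\gamma_t\le\gamma_{\max}$. Take $h_t(a)=(\|a\|_1-\gamma_t)/\sqrt d$. Then Assumption 1 holds, and the origin is a Slater point with margin $\lambda=\min\{1,\gamma_{\min}/\sqrt d\}$. Every feasible sequence has radius $r=\max\{1,\gamma_{\max}\}$.

Algorithm 1 with Schedule I needs neither $\gamma_{\min}$ nor $\gamma_{\max}$. It satisfies $\sum_{t\le T}\|a_t\|_1\le\sum_{t\le T}\gamma_t$ for every $T\ge81/\lambda^2$. Its regret is $o(T)$ against every feasible sequence of path length $o(T)$.

## 6. Conclusion

We removed the bounded-diameter and bounded-value assumptions from dynamic OCO with long-term constraints and Lipschitz functions. When a Slater point lies in a known ball, one horizon-free algorithm keeps the signed violation bounded and attains the optimal dimension-free regret for all radii and path lengths. Without the Slater condition, the violation budget limits the comparators that can be tracked, and we determined this limit up to logarithmic factors.

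Three questions remain open. We do not claim that the dependence on $\Lambda$ under Schedule II is optimal. Our lower bounds use a dimension that grows with $T$ or $1/\lambda$, so better rates may hold in fixed dimension. Finally, the analysis needs a global Lipschitz bound and does not cover functions of quadratic growth.
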